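# Randomized Elicitation in Decision Trees with Polynomial Overhead over the Best Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many preference queries must be given up in order to solve a decision tree in polynomial time. The Decision Maker maximizes the expectation of an unknown nondecreasing utility over $n+1$ outcomes and answers without error. Let $k^*$ be the number of utility values needed, in the worst case over utilities, by the best strategy for the tree at hand to reach expected regret $\delta$. This strategy may be randomized and computationally unbounded. We give a single randomized polynomial-time procedure, which does not know $k^*$, with expected regret $O(\delta\log(1/\delta))$. With probability $1-\delta$ it asks a number of standard gamble queries polynomial in $k^*$ and $\log(n/\delta)$. The polynomial has high degree, so the result is qualitative. We also prove that no deterministic polynomial-time procedure has such a guarantee unless P = NP.

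## 1 Introduction

Incremental elicitation rests on the observation that a decision often depends on a small part of a utility function. Queries are usually selected myopically, by value of information [Chajewska *et al.*, 2000] or by minimax regret [Wang and Boutilier, 2003; Boutilier *et al.*, 2006; Regan and Boutilier, 2009], since optimizing the whole interview is itself a large sequential problem [Boutilier, 2002].

In decision trees there is a visible tension between queries and time. Benabbou and Perny [2017] interleave standard gamble queries with backward induction and reach regret $\delta$ in polynomial time, with a query bound nearly linear in the size of the tree. In their tests, a procedure that first lists all possibly optimal lotteries asks about half as many queries, but does not finish on the deeper trees. This raises the question studied here: *if a tree can be solved with few queries, can it be solved with few queries in polynomial time?*

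To our knowledge, existing guarantees do not answer it. Recent methods approximate the whole utility function, whatever the decision to be made [Chen *et al.*, 2026; Zilberstein *et al.*, 2026]. Comparisons with the best possible number of queries are known for other tasks, such as approximating a monotone function in a fixed norm [Gaillard *et al.*, 2023] and finding election winners [Shah and Yu, 2026]. The closest work technically concerns Boolean functions. Their query measures are polynomially related [Nisan, 1991], and small certificates can be found efficiently when the function is monotone [Blanc *et al.*, 2022]. In our problem the inputs are real, the output is only approximately specified, and there are exponentially many policies.

We consider a decision tree $T$ with rational probabilities and outcomes $x_0<\dots<x_n$, where $n\ge2$. The utility $u^*$ of the Decision Maker (DM) is only known to lie in
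$$\mathcal U=\{u:\ 0=u_0\le u_1\le\dots\le u_n=1\}.$$
A lottery $\ell$ is identified with its expected utility $\ell(u)$, a linear function of $u$. Let $\mathcal G$ be the convex hull of the lotteries induced by policies, and let $F(u)=\max_{\ell\in\mathcal G}\ell(u)$. The *regret* of $\ell$ at $u$ is $F(u)-\ell(u)$. A *standard gamble query* compares $x_i$ with a gamble on $x_0$ and $x_n$, and so tells whether $u^*_i\ge\lambda$.

**Definition 1.** *A $(k,\delta)$-strategy for $T$ is a randomized adaptive rule that reads at most $k$ coordinates of $u$ exactly and returns an element of $\mathcal G$, with expected regret at most $\delta$ for every $u\in\mathcal U$. The least $k\ge1$ for which one exists is $k^*(T,\delta)$.*

No computational limit is imposed, and one reading answers all standard gamble queries on one outcome. Thus $k^*$ is a lower bound for every interview based on such queries.

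Our main result (Theorem 1) is a randomized polynomial-time procedure with expected regret $O(\delta\log(1/\delta))$ that asks $\mathrm{poly}(k^*,\log(n/\delta))$ queries with probability $1-\delta$. In particular, whenever polylogarithmically many queries suffice, they suffice in polynomial time, up to a logarithmic factor in regret. By contrast, unless P = NP, deterministic polynomial-time procedures with regret $n^{-3}$ need more than $n^{1-c}$ queries on some trees with $k^*\le n^c$, for every $c\in(0,1)$ (Theorem 2).

Several tools are borrowed:

- Reading probabilities and disjoint sensitive blocks come from query complexity [Nisan, 1991; Aaronson, 2008].
- Stratified sampling of monotone functions appears in [Novak, 1992], and the optimism of sampled optima in [Mak *et al.*, 1999].
- We simulate the DM with a hybrid argument [Yao, 1982] and multiplicative weights, in the manner of [Trevisan *et al.*, 2009; Dwork and Tankala, 2025].
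- The deletion argument in Proposition 7 is modelled on [Christiano *et al.*, 2011].

We first compute a reference policy whose regret is polynomially larger than $\delta$ (Section 2), and then reduce this factor to a logarithm (Section 3). Finally, we remove the need to know $k^*$ and show that randomization is necessary (Section 4).

## 2 Computing a Reference Policy

Fix a rational $\delta\in(0,1/2)$. We only use thresholds on a dyadic grid with step in $(\delta/2,\delta]$. Rounding $u^*$ down to this grid changes no answer and changes regrets by at most $\delta$, so we assume that $u^*$ lies on the grid.

**Boxes.** Initially there is one *box*, $\{1,\dots,n-1\}$. To *split* a box, we determine $u^*$ at its median index with $O(\log(1/\delta))$ queries, and replace the box by the at most two remaining intervals. The boxes that can ever arise form a binary tree with at most $L=\lceil\log_2n\rceil$ levels.

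For a box $I=\{a+1,\dots,b-1\}$, let $U_I$ be the set of nondecreasing vectors in $[u^*_a,u^*_b]^I$. It is a simplex with at most $n$ vertices, which are step vectors. The set $U$ of utilities that agree with the values determined so far is the product of the $U_I$ over the current boxes. If no box remains, we stop with an optimal policy. We disregard this trivial case below.

A family of boxes is identified with its union. We write $v[Z\leftarrow w]$ for the vector equal to $w$ on $Z$ and to $v$ elsewhere, and $v\langle Z\rangle$ for the set of utilities equal to $v$ outside $Z$. An affine function applied to a difference of points means its linear part.

**Samples.** A *draw* from $y\in U$ in box $I$ is a random vertex of $U_I$, distributed according to the barycentric coordinates of $y_I$. An *$m$-sample* $\hat y$ takes in every box the average of $m$ draws, all independent. Thus $\mathbb E\hat y=y$.

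A draw from $u^*$ costs $O(L)$ queries. Choose a uniform grid level in $(u^*_a,u^*_b]$, find by bisection the first index where $u^*$ reaches it, and put the step there.

In Sections 2 and 3, $k$ is such that a $(k,\delta)$-strategy exists. We fix one, for the analysis only. We put $\varepsilon=2\delta$, and a *polynomial* quantity is one bounded by a polynomial in $k$ and $\log(n/\delta)$.

Let $p_v(Z)$ be the expected number of indices of $Z$ that the strategy reads on input $v$. We call $Z$ *light at $v$* if $p_v(Z)\le1/2$. Each index lies in at most $L$ possible boxes, so
$$\sum_{\text{all possible boxes }I}p_v(I)\le kL.\tag{1}$$

**Proposition 1 (Local linearity).** *If $Z$ is light at $v$, there is $\alpha\in\mathcal G$ with $0\le F-\alpha\le\varepsilon$ on $v\langle Z\rangle$.*

*Proof.* With probability at least $1/2$, the run on $v$ reads no index of $Z$. With the same coins, the run on any $v'\in v\langle Z\rangle$ is then identical. Let $\alpha$ be the mean output given this event. Regret is nonnegative, so $\frac12(F-\alpha)(v')\le\delta$. □

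A *nudge* of an $m$-sample $\hat y$ is a point $(1-\frac1m)\hat y+\frac1m\hat y[I\leftarrow z]$, where $z$ is a vertex of $U_I$. We use the following inequality of Feige [2006]: if $X$ is a sum of independent nonnegative variables, each of mean at most 1, then $\Pr(X<\mathbb EX+1)\ge1/13$.

**Proposition 2 (Optimism).** *Let $h$ be affine and $y\in U$. With probability at least $1/13$, some nudge $a$ of $\hat y$, towards a vertex that can be drawn from $y$, satisfies $(F-h)(a)\ge(F-h)(y)$.*

*Proof.* Let $s=\ell-h$, where $\ell$ is optimal at $y$. Among the vertices that can be drawn, choose $(I,z)$ maximizing $b=(s(y[I\leftarrow z])-s(y))/m$, and let $a$ be the corresponding nudge. Then $s(a)-s(y)-b$ is a sum of independent centered variables $Y_i\le b$. If $b=0$, they all vanish. Otherwise, Feige's inequality applied to $1-Y_i/b$ gives $\sum Y_i>-b$ with probability at least $1/13$. □

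This proposition does not depend on $k$. The next example shows that sampling alone is not enough.

**Example 1.** *Let $\ell=(x_{i-1},\frac12;\,x_n,10\delta;\,x_0,\frac12-10\delta)$ and $\ell'=(x_i,\frac12;\,x_0,\frac12)$. Their difference is $10\delta-(u_i-u_{i-1})/2$, so two readings decide between them. Distinguishing a jump of $0$ from a jump of $40\delta$ by draws in the initial box takes of order $1/\delta$ draws.*

We must therefore discover which boxes to split. An affine function $h$ on $U$ is a *linearization at $w\in U$* if $h(w)=F(w)$ and $|F-h|\le\varepsilon$ on $w\langle I\rangle$ for every box $I$ light at $w$.

A linearization always exists: take on each light box the slope given by Proposition 1. If $w$ is a vertex of $U$, one can be computed by interpolating $F$ at all points $w[I\leftarrow z]$ with $z$ a vertex. Indeed, on a light box both $F-\alpha$ and $h-\alpha$ then lie in $[0,\varepsilon]$.

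Put $q=\lceil8k\ln n\rceil$, $M=8kq$ and $\tau=(2q+3)\varepsilon$.

**Proposition 3.** *Suppose there are at most $K$ boxes, $h$ is a linearization at $w$, and $v\in U$ satisfies $|F(v)-h(v)|>K\tau$. Then one can find in polynomial time at most $M$ boxes, on each of which $v\ne w$, whose union is not light at $w$.*

*Proof.* Let $f(S)=(F-h)(w[S\leftarrow v])$ and $\partial_If(S)=f(S)-f(S\setminus\{I\})$. Start with the family $S$ of boxes where $v\neq w$. Remove boxes with $|\partial_If(S)|\le\tau$, one at a time, while there are any. Since $f(\emptyset)=0$, we end with $S\ne\emptyset$ and $|\partial_If(S)|>\tau$ for all $I\in S$.

While $|S|>M$, divide $S$ into $4k$ parts whose sizes differ by at most one. Let $p=p_{w[S\leftarrow v]}$. Some part $Z$ has $p(Z)\le1/4$, and fewer than $4k$ boxes have $p(I)>1/4$. For every other $I\in S\setminus Z$, Proposition 1 applied to $Z\cup I$ gives
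$$|\partial_If(S)-\partial_If(S\setminus Z)|\le2\varepsilon .$$
We try all parts, and remove one for which this inequality has at most $4k$ exceptions.

Each step removes between $|S|/(8k)$ and $|S|/2$ boxes, so there are at most $q$ steps. If there was any step, more than $M/2=4kq$ boxes remain. In all cases some remaining $I$ was never an exception, and it satisfies $|\partial_If(S)|>\tau-2q\varepsilon=3\varepsilon$.

If $S$ were light at $w$, Proposition 1 would give $|\partial_If(S)-f(\{I\})|\le2\varepsilon$. We would also have $|f(\{I\})|\le\varepsilon$, a contradiction. □

The algorithm below repeatedly fixes a few boxes at fictitious values until $F$ appears affine in the others. It then splits the fixed boxes. At the end it pieces the affine functions together. Put
$$R=40kL^2,\qquad K=1+2kMR+2kLR^2,\qquad r=K\tau .$$
For affine $h$, let $\mathrm{osc}_I(h)$ be the length of its range when only box $I$ varies in $U_I$.

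**Algorithm 1: Reference policy.**

1. For $t=1,\dots,R$, with $U^t$ denoting the current set $U$:
   - Choose a vertex $w_t$ of $U^t$, compute its linearization $h_t$, and set $B_t=\emptyset$.
   - Search for $v\in U^t$, equal to $w_t$ on $B_t$, with $|F(v)-h_t(v)|>r$. First minimize $F-h_t$ over such points. Then take $\lceil13\ln(16kR)\rceil$ fresh 1-samples of $u^*[B_t\leftarrow w_t]$, and try all ways of resetting at most two boxes outside $B_t$ to vertices.
   - If such a $v$ is found, add the boxes of Proposition 3 to $B_t$ and search again. Otherwise split every box of $B_t$.
2. Rounds $t,t'$ *dispute* a current box $I$ if $I$ is disjoint from $B_t\cup B_{t'}$ and $\mathrm{osc}_I(h_t-h_{t'})>6r$. While two retained rounds dispute a box, split it. Discard both rounds once their pair has caused $4kL$ splits.
3. Let $h$ have, on each box $I$, the slope of some retained $h_t$ with $B_t\cap I=\emptyset$. Return $\ell_0\in\mathcal G$ maximizing $\min_U(\ell_0-h)$.

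The families added to $B_t$ are disjoint and not light at $w_t$, so there are fewer than $2k$ of them. Hence there are never more than $K$ boxes.

**Proposition 4.** *With probability at least $7/8$, the following hold.*

(a) *For each $t$, $F\ge h_t-r$ at every point of $U^t$ equal to $w_t$ on $B_t$.*

(b) *For each $t$, $F\le h_t+r$ at $u[B_t\leftarrow w_t]$ whenever $u\in U^t$ differs from $u^*$ in at most one box of round $t$.*

(c) *At least $24kL^2$ rounds are retained.*

*Proof.* The minimization ensures (a).

Suppose the current $B_t$ violates (b). By convexity, it does so for $u=u^*$ or for $u=u^*[I\leftarrow z]$ with $I\notin B_t$ and $z$ a vertex. By Proposition 2 with $m=1$, each sample then reveals a violation with probability at least $1/13$. A union bound over at most $2kR$ searches gives (b) with probability at least $7/8$.

Assume (a) and (b). Suppose that $p_{u^*}(B_t),p_{u^*}(B_{t'})\le1/8$ and $p_{u^*}(I)\le1/4$, with $I$ disjoint from both families. Take $\alpha$ from Proposition 1 for $B_t\cup B_{t'}\cup I$ at $u^*$. On $u^*[B_t\leftarrow w_t]\langle I\rangle$ we have $-r\le h_t-\alpha\le r+\varepsilon$, so $\mathrm{osc}_I(h_t-\alpha)\le3r$. The same holds for $t'$, so $I$ is not disputed.

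By (1), such a pair causes fewer than $4kL$ splits. Every discarded pair therefore contains a round with $p_{u^*}(B_t)>1/8$. No box is split twice, so by (1) there are fewer than $8kL$ such rounds. At most $16kL$ rounds are discarded. □

At most $L$ of the families $B_t$ meet a given final box, so step 3 is then well defined.

**Proposition 5.** *Under (a)–(c), the regret of $\ell_0$ is at most $\rho_0=31Kr$ at every $u$ in the final set $U$ that differs from $u^*$ in at most one box.*

*Proof.* Let $\psi=F-h$, let $v^*$ minimize $\psi$ on $U$, and put $\rho=\psi(u)-\psi(v^*)$. By the minimax theorem, $\ell_0-h\ge\psi(v^*)$ on $U$. So the regret at $u$ is at most $\rho$.

Put $d=(v^*-u)/2$ and $v=u+d$. By convexity,
$$\psi(v^*)\le\psi(v)\le\psi(u)-\rho/2 .$$
By (1), $\sum_t(p_u+p_v)(B_t)\le2kL$. Choose the $6L$ retained rounds with the smallest terms. By (c), the union $Z$ of their families is light at both $u$ and $v$. Let $\alpha$ and $\beta$ be given by Proposition 1 at $u$ and $v$ respectively.

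For a chosen $t$, let $e_t=u[B_t\leftarrow w_t]-u$, and let $d_t$ equal $d$ on $B_t$ and $0$ elsewhere. Then $v[B_t\leftarrow w_t]=v+e_t-d_t$. Properties (a) and (b), and the absence of disputes, give
$$F(v+e_t-d_t)-F(u+e_t)\ge h_t(d-d_t)-2r\ge h(d-d_t)-2r-3Kr .$$
By the choice of $\alpha$ and $\beta$, the left side is at most
$$F(v)-F(u)+2\varepsilon+(\beta-\alpha)(e_t)-\beta(d_t).$$
Since $F(v)-F(u)-h(d)\le-\rho/2$, we obtain
$$\rho/2\le(\beta-\alpha)(e_t)-(\beta-h)(d_t)+7Kr.\tag{2}$$

We sum (2) over the chosen rounds and regroup their boxes by level in the tree of boxes. Let $e$ and $d'$ be the contributions of one level to $\sum e_t$ and $\sum d_t$. Boxes of one level are separated by known indices. Hence $u+e\in u\langle Z\rangle$ and $v+d'\in U\cap v\langle Z\rangle$.

We have $\beta(u)=2\beta(v)-\beta(v^*)\ge2F(v)-2\varepsilon-F(v^*)$. Therefore
$$(\beta-\alpha)(e)\le\varepsilon+F(u)-\beta(u)\le3\varepsilon+\psi(u)+\psi(v^*)-2\psi(v)\le\rho+3\varepsilon .$$
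Moreover,
$$(\beta-h)(d')\ge\psi(v^*)-\varepsilon-\psi(v)\ge-\rho/2-\varepsilon .$$
There are at most $L$ levels, so $3L\rho\le L(3\rho/2+4\varepsilon)+42LKr$. This gives $\rho\le31Kr$. □

Up to logarithmic factors, Algorithm 1 asks $O(k^6)$ queries and $\rho_0=O(k^9\delta)$.

## 3 Elicitation of a Near-Optimal Policy

To reduce the regret, we must find important boxes without losing $\varepsilon$ in each box. Convexity makes this possible.

Fix $\ell\in\mathcal G$, $w\in U$ and an integer $D\ge1$. Put
$$\varphi=F-\ell,\qquad\omega=\max(\delta,\varphi(w)/D),\qquad\lambda_0=1/(6kD).$$
For a vector $\lambda$ with one coordinate $\lambda_I\in[0,\lambda_0]$ per box, define
$$\Gamma(\lambda)=\varphi(w)-\min\{\varphi(v):\ v\in U,\ v_I\in(1-\lambda_I)w_I+\lambda_IU_I\text{ for all }I\}.$$
This function is concave, and $0\le\Gamma(\lambda)\le\min(\varphi(w),2\|\lambda\|_2)$. Let $\lambda_S$ equal $\lambda$ on $S$ and $0$ elsewhere.

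**Proposition 6 (Sparsity).** *For every $\lambda$ there is a family $S$ of at most $2k^2$ boxes with $\Gamma(\lambda_S)\ge\Gamma(\lambda)-9\omega$.*

*Proof.* Let $v$ attain the minimum, with $v_I=(1-\lambda_I)w_I+\lambda_Iz_I$ and $z\in U$. Put $S=\{I:p_v(I)>1/(2k)\}$ and $a=w[S\leftarrow v]$. It suffices to prove $\varphi(a)\le\varphi(v)+9\omega$.

Run the strategy on $a$. Let $\beta$ be its output and $Q$ the family of boxes outside $S$ in which it reads. Independently, form $Z$ by including each $I\notin S$ with probability $\lambda_I/(2k\lambda_0)$, independently across boxes.

Given the coins, $Z$ misses $Q$ with probability at least $1/2$, and the run on $a[Z\leftarrow z]$ is then identical. Let $\bar a$ be the mean of $a[Z\leftarrow z]$ given the coins and this event. Jensen's inequality gives $\mathbb E(F-\beta)(\bar a)\le2\delta$, and so $\mathbb E(\beta-\ell)(\bar a)\ge-2\delta$. Also $\mathbb E(\beta-\ell)(a)\ge\varphi(a)-\delta$. Since $v[Q\leftarrow w]=(1-2k\lambda_0)a+2k\lambda_0\bar a$,
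$$\mathbb E\,\varphi(v[Q\leftarrow w])\ge(1-2k\lambda_0)\varphi(a)-2\delta .$$

On the other hand, $Q$ is light at $v$, and $v=(1-\lambda_0)\,v[Q\leftarrow w]+\lambda_0v'$ for some $v'\in v\langle Q\rangle$. Proposition 1 and $\varphi\ge0$ give
$$\varphi(v)\ge(1-\lambda_0)\varphi(v[Q\leftarrow w])-\varepsilon .$$
Hence $\varphi(v)\ge(1-\frac1{2D})\varphi(a)-4\delta$. As $\varphi(v)\le\varphi(w)$, we conclude that $\varphi(a)\le(1+\frac1D)(\varphi(v)+4\delta)\le\varphi(v)+9\omega$. □

Put $j=\lceil2\log_2(1/\delta)\rceil$ and $\eta=(10j+12)\delta$.

**Proposition 7.** *Given an integer $\mu\ge1$, one can compute without queries a family $A(w)$ of $O((k^2+k\mu)Dj)$ boxes with the following property. If $w'\in U$ differs from $w$ in at most $\mu$ boxes, none of them in $A(w)$, then*
$$\varphi(w')\ge\min(\varphi(w),D\delta)-\eta .$$

*Proof.* Define
$$V_\sigma(A)=\max\{\Gamma(\lambda)-\|\lambda\|_2^2/\sigma:\ \lambda_A=0\}.$$
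It lies in $[0,D\omega]$ and is nonincreasing in $A$. Moreover $V_\delta(\emptyset)\le\max_x(2x-x^2/\delta)=\delta$.

Start with $A=\emptyset$ and treat $\sigma=2\delta,4\delta,\dots,2^j\delta$ in turn. While the maximizer $\lambda$ has $\|\lambda\|_2^2/\sigma>10\omega$, add to $A$ the boxes of its $2k^2$ largest coordinates.

Comparing $\lambda$ with the vector $\lambda_S$ of Proposition 6 gives $\|\lambda\|_2^2-\|\lambda_S\|_2^2\le9\omega\sigma$. The added coordinates therefore have squared norm greater than $\omega\sigma$. By strong concavity, any feasible $\lambda'$ has objective value at most $V_\sigma(A)-\|\lambda'-\lambda\|_2^2/\sigma$. So each addition lowers $V_\sigma$ by more than $\omega$, and there are at most $D$ additions for each $\sigma$.

When the loop stops, $V_\sigma(A)\le V_{\sigma/2}(A)+10\omega$. For the last $\sigma$, which is at least $1/\delta$, this gives $V_\sigma(A)\le(10j+1)\omega$. Now let $\lambda$ equal $\lambda_0$ outside $A$ and $0$ on $A$. By Proposition 6,
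$$\Gamma(\lambda)\le V_\sigma(A)+2k^2\lambda_0^2/\sigma+9\omega\le(10j+11)\omega .$$
The minimax theorem provides $g\in\mathcal G$ with
$$(g-\ell)(w)-\lambda_0\sum_{I\notin A}\Delta_I\ge\varphi(w)-(10j+11)\omega,$$
where $\Delta_I=(g-\ell)(w)-\min_{w\langle I\rangle}(g-\ell)\ge0$.

Since $(g-\ell)(w)\le\varphi(w)$, at most $(10j+11)\mu/\lambda_0$ boxes outside $A$ have $\Delta_I>\omega/\mu$. Adding them to $A$ defines $A(w)$. For $w'$ as in the statement,
$$\varphi(w')\ge(g-\ell)(w')\ge\varphi(w)-(10j+12)\omega=\frac\omega\delta\big(\min(\varphi(w),D\delta)-\eta\big).$$
The claim follows because $\omega\ge\delta$ and $\varphi\ge0$. □

It is essential that the size of $A(w)$ does not depend on the current number of boxes.

We next show that sampling inflates $F$ only through a few boxes. Let $H(y)=\{I:p_y(I)>1/(2k)\}$, a family of at most $2k^2$ current boxes.

**Proposition 8.** *Let $y\in U$, $H\supseteq H(y)$ and $m\ge2k^2L$. An $m$-sample $\hat y$ satisfies $\mathbb EF(\hat y[H\leftarrow y])\le F(y)+5\delta$.*

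*Proof.* Run the strategy on $\hat y[H\leftarrow y]$. Let $\beta$ be its output and $Q$ the family of boxes outside $H$ in which it reads. For $I\notin H$, the event $I\notin Q$ is determined by the coins and the other boxes, and so is $\beta$ on that event. Hence $\mathbf 1_{I\notin Q}\,\beta(\hat y_I-y_I)$ has mean zero, and
$$\mathbb EF(\hat y[H\leftarrow y])\le\delta+\mathbb E\beta(y[Q\leftarrow\hat y])\le\delta+\mathbb EF(y[Q\leftarrow\hat y]).$$

Every family $Q$ of at most $k$ boxes outside $H$ is light at $y$. Let $\alpha_Q$ be given by Proposition 1. Then
$$F(y[Q\leftarrow\hat y])\le F(y)+\varepsilon+\sum_{I\in Q}\alpha_I(\hat y_I-y_I)+\sum_{I\in Q}(\alpha_Q-\alpha_I)(\hat y_I-y_I).$$
The first sum has mean zero, by the same independence.

For a fixed $Q$, the second sum consists of at most $km$ independent centered terms, each with range at most $2\varepsilon/m$. By Hoeffding's lemma it is sub-Gaussian with variance factor $k\varepsilon^2/m$. There are at most $n^k$ families, so its maximum over $Q$ has mean at most $\sqrt{2k^2\varepsilon^2\ln n/m}\le\varepsilon$. □

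From now on, assume that Algorithm 1 has succeeded, and call its final set $U^\circ$. Put
$$\varphi=F-\ell_0,\quad\Lambda=3K\rho_0,\quad\Phi=\min(\varphi,\Lambda),\quad D=\Lambda/\delta,\quad m=2k^2L .$$
The integer $D$ is polynomial.

Suppose $\alpha\in\mathcal G$ has regret at most $\varepsilon$ at $u^*$. By Proposition 5, changing one box of $u^*$ raises $\alpha-\ell_0$ by at most $\rho_0+\varepsilon$. Thus $\alpha-\ell_0\le\rho_0+K(\rho_0+\varepsilon)\le\Lambda$ on $U^\circ$, and
$$\alpha-\ell_0\le\Phi\quad\text{on }U^\circ.\tag{3}$$

**Proposition 9.** *Given $y\in U$, one can generate without queries a random family $B$ of polynomially many boxes such that a fresh $m$-sample satisfies*
$$\mathbb E\Phi(\hat y[B\leftarrow y])\le\varphi(y)+\eta+6\delta .$$
*The bound on $|B|$ does not depend on the number of boxes.*

*Proof.* Let $B^1=\emptyset$. For $i=1,\dots,2k^2D$, take a fresh $w^i=\hat y[B^i\leftarrow y]$ and put $B^{i+1}=B^i\cup A(w^i)$, with $\mu=2k^2$. Return $B^i$ for a uniform $i$.

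If $A(w^i)$ misses $H(y)\setminus B^i$, then $\Phi(w^i)\le\varphi(w^i[H(y)\leftarrow y])+\eta$. The right side is nonnegative and has mean at most $\varphi(y)+5\delta+\eta$ by Proposition 8. The other case occurs for at most $2k^2$ values of $i$, so it contributes at most $\Lambda/D=\delta$. □

These constructions need an explicit utility, whereas $u^*$ is unknown. We apply them to a *forecast* $y\in U$, which will be corrected using draws from the DM.

Let $\mathrm{dist}(y,y')$ be the sum over boxes of the total variation distances between barycentric coordinates, and put $W=m\Lambda$. From $y$ we compute the following objects.

- A saddle point $(g,y')$ of $(g-\ell_0)(y')+W\,\mathrm{dist}(y,y')$, maximized over $g\in\mathcal G$ and minimized over $y'\in U$.
- An affine function $s$. Write $g-\ell_0$ on $U$ as a constant plus one affine term per box, each with minimum $0$. Cap the vertex values of every term at $W$ to obtain $s$.
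- A family $B$, given by Proposition 9 at $y'$.
- The statistic $\Theta(z)=\Phi(z[B\leftarrow y'])-s(z)$.

Move the weight that $y$ puts on capped vertices to a minimizing vertex of the same box. The resulting point has payoff $s(y)$ against $g$. Therefore
$$s\le g-\ell_0\text{ on }U,\qquad\mathrm{osc}_I(s)\le W,\qquad s(y)\ge\varphi(y')+W\,\mathrm{dist}(y,y').\tag{4}$$
The $m$-samples of $y$ and $y'$ can be coupled so as to differ with probability at most $m\,\mathrm{dist}(y,y')$. Since $0\le\Phi\le\Lambda$, Proposition 9 and (4) give
$$\mathbb E\Theta(\hat y)\le\eta+6\delta.\tag{5}$$

**Algorithm 2: Refinement.** Perform $2kL^2D^2$ rounds of steps 1–3, then return the lottery $g$ kept in a uniformly chosen round.

1. Let $P$ be the total number of draws in an $m$-sample, and put $\xi=1/(6DP)$. Let $y$ have uniform barycentric coordinates in every box.
2. Repeat $PL/\xi^2$ times:
   - Compute $g,y',B,\Theta$ from $y$.
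   - Choose a uniform position $i\le P$, and let $I$ be its box. Take the draws before $i$ from $y$ and the draws after $i$ from $u^*$.
   - For each vertex $z$ of $U_I$, evaluate $\Theta$ with $z$ as draw $i$. Subtract the smallest value, divide by $2\Lambda$, and round down to a multiple of $\xi$. Call the result $c(z)$.
   - Multiply the barycentric coordinate of $y_I$ at each $z$ by $1+\xi c(z)$, and renormalize.
3. Keep $(g,y',B)$ from a uniformly chosen repetition, and split every box of $B$.

By Proposition 9, the number of boxes stays below a polynomial bound $K'$. The number of queries is therefore polynomial.

**Proposition 10.** *The output $g$ of Algorithm 2 has expected regret at most $\eta+11\delta$ at $u^*$. Its regret is always at most $\Lambda'=\rho_0+K'W$ at points of the final $U$ that differ from $u^*$ in at most one box.*

*Proof.* By (4), $g-\ell_0\ge s\ge-K'W$ on $U$. With Proposition 5, this gives the second claim.

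Consider one round. Changing one draw changes $\Theta$ by at most $\Lambda+W/m=2\Lambda$, so $c$ takes values in $[0,1]$. Extend $c$ affinely to $U_I$. Summing over the position $i$ telescopes, so in each repetition
$$\mathbb E[c(u^*_I)-c(y_I)]\ge\frac{\mathbb E\Theta(\hat u^*)-\mathbb E\Theta(\hat y)}{2\Lambda P}-\xi .$$

We use the multiplicative weights bound [Arora *et al.*, 2012]. For $\xi\le1/2$ and gains in $[0,1]$, any $N$ updates of one box satisfy
$$\sum\big(c(u^*_I)-c(y_I)\big)\le\xi N+(\ln n)/\xi .$$
There are at most $P$ boxes, so the average of $c(u^*_I)-c(y_I)$ over all repetitions is at most $2\xi$. For the kept repetition, this gives $\mathbb E\Theta(\hat u^*)-\mathbb E\Theta(\hat y)\le6\xi\Lambda P=\delta$.

Let $(g_t,y'_t,B_t)$ be kept in round $t$. Let $X_t$ be the mean of $\Phi(\hat u^*[B_t\leftarrow y'_t])$ over a fresh $m$-sample on the boxes of that round. By (4) and (5),
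$$\mathbb E[X_t-(g_t-\ell_0)(u^*)]\le\eta+7\delta.\tag{6}$$

We now bound the average of $X_t$ from below, for every execution. Divide the rounds into $2kLD$ groups of $LD$ rounds. By (1), for all but at most $2kL$ groups, the union $Z$ of the families $B_t$ is light at $u^*$.

For such a group, take $\alpha$ from Proposition 1, and put $e_t=u^*[B_t\leftarrow y'_t]-u^*$. By (3),
$$X_t\ge\varphi(u^*)-\varepsilon+(\alpha-\ell_0)(e_t).$$
Regroup $\sum e_t$ by level, as in Proposition 5. The contribution $e$ of one level has $u^*+e\in u^*\langle Z\rangle$, so $(\alpha-\ell_0)(e)\ge-\varepsilon-\rho_0\ge-\Lambda$. The average of $X_t$ over the group is thus at least $\varphi(u^*)-3\delta$.

The other groups form a fraction at most $1/D$, and there $X_t\ge0\ge\varphi(u^*)-\Lambda$. The overall average is therefore at least $\varphi(u^*)-4\delta$. Together with (6), this proves the first claim. □

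## 4 Implementation

We first give a stopping test that remains valid when the guess $k$ is wrong. We then assemble the procedure and show that it cannot be made deterministic unless P = NP.

**Stopping test.** To test $g$, put
$$\theta=400\eta,\qquad R'=200kML+5000\lceil\ln(n/\delta)\rceil .$$
Here Proposition 7 is used with $\ell=g$, with $\theta/\delta$ in place of $D$, and with $\mu=2kM$. Let $K''$ be $K'$ plus $R'$ times the resulting bound on $|A(\cdot)|$. Put $\Lambda''=K''(\Lambda'+\varepsilon+\tau)$ and $m'=\lceil\Lambda''/\delta\rceil$. Both $K''$ and $m'$ are polynomial.

Repeat the following $R'$ times. Take an $m'$-sample $\hat u^*$. If some nudge $a$ has $(F-g)(a)>\theta$, record an *alarm* and split the boxes of $A(a)$ for one such $a$. Accept $g$ if there are at most $R'/20$ alarms.

**Proposition 11.** *Whatever $k$ is, a lottery with regret greater than $\theta$ at $u^*$ is accepted with probability at most $(\delta/n)^2$. If a $(k,\delta)$-strategy exists, $g$ has regret at most $8\eta$ at $u^*$, and $g$ satisfies the second claim of Proposition 10, then $g$ is accepted with probability at least $7/8$.*

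*Proof.* In the first case, Proposition 2 shows that each repetition gives an alarm with conditional probability at least $1/13$. The Azuma–Hoeffding inequality bounds the acceptance probability by $\exp(-2R'(\frac1{13}-\frac1{20})^2)\le(\delta/n)^2$.

In the second case, let $H$ be the family of current boxes with $p_{u^*}(I)>1/(2M)$. It contains $H(u^*)$ and has at most $\mu$ members. Let $V$ be the set of points of $U$ equal to $u^*$ on $H$, and let $h$ be a linearization at $u^*$.

Any $M$ boxes outside $H$ are light at $u^*$, so Proposition 3 gives $F-h\le K''\tau$ on $V$. We also have $(h-g)(u^*)\ge0$, and $h-g\le\Lambda'+\varepsilon$ on $u^*\langle I\rangle$ for $I\notin H$. Summing over boxes gives $F-g\le\Lambda''$ on $V$.

By (1), at most $2kML\le R'/100$ alarms in total have $A(a)$ meeting $H$. For any other alarm, Proposition 7 and convexity give
$$\theta-\eta\le(F-g)(a[H\leftarrow u^*])\le(F-g)(\hat u^*[H\leftarrow u^*])+\Lambda''/m' .$$
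The first term on the right is then at least $398\eta$. By Proposition 8, its conditional mean is at most $8\eta+5\delta\le9\eta$. Such an alarm therefore has conditional probability below $1/40$. By Azuma–Hoeffding, there are more than $0.04R'$ of them with probability at most $\exp(-2R'\cdot0.015^2)<1/8$. □

**Theorem 1.** *There is a randomized procedure that takes a decision tree $T$ and a rational $\delta\in(0,1/2)$, runs in time polynomial in their encoding length, and asks only standard gamble queries. For every $u^*\in\mathcal U$, assuming correct answers:*

1. *it returns a policy with expected regret $O(\delta\log(1/\delta))$;*
2. *with probability at least $1-\delta$, it asks at most $\big(k^*(T,\delta)\log(n/\delta)\big)^{O(1)}$ queries.*

*Proof.* A *trial* starts from the initial box and runs Algorithm 1, Algorithm 2 and the stopping test. It is abandoned if a required object does not exist, or if a count exceeds the bound proved for it. Hence, even when $k<k^*$, a trial asks polynomially many queries.

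For each power of two $k<n$ in increasing order, perform $\lceil\log_2(1/\delta)\rceil$ independent trials. At the first acceptance, draw a policy from the mixture $g$ and return it. If nothing is accepted, determine all of $u^*$ and use backward induction.

There are at most $n/\delta$ trials. By Proposition 11, a lottery with regret greater than $\theta$ is accepted with probability at most $\delta$. Including the rounding of $u^*$, the expected regret is at most $\theta+2\delta$.

Now let $k\ge k^*$. Algorithm 1 fails with probability at most $1/8$. Since $\eta+11\delta\le2\eta$, Proposition 10 shows that the regret then exceeds $8\eta$ with probability at most $1/4$. Otherwise the test rejects with probability at most $1/8$. Each trial therefore accepts with probability at least $1/2$. With probability at least $1-\delta$, we stop at the latest with the first power of two $k\ge k^*$. If that power is at least $n$, then $n<2k^*$ and complete elicitation meets the bound.

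It remains to check the running time, where sampling an explicit rational distribution counts as one step. The inequalities of backward induction give a compact linear description of the epigraph of $F$. The flow equations for reaching the nodes of $T$ give one of $\mathcal G$, and a solution specifies a randomized policy. All minimizations and saddle points above are thus linear programs, except $V_\sigma$. That is a convex quadratic program, also solvable in polynomial time [Kozlov *et al.*, 1980]. The rounding of $c$ keeps the encoding length of forecasts polynomial. □

**The need for randomization.** The guarantee of Theorem 1 holds for every DM, but it is probabilistic. It is not a bound on max regret over all utilities consistent with the answers. This cannot be avoided.

**Theorem 2.** *Let $0<c<1$. Unless P = NP, no deterministic polynomial-time procedure has both of the following properties for all large $n$, even if its queries return exact utility values.*

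1. *For every tree and every DM, it returns an element of $\mathcal G$ with regret at most $n^{-3}$.*
2. *It asks at most $n^{1-c}$ queries on every tree in which the utilities of at most $n^c$ fixed outcomes determine an optimal policy.*

*Proof.* Write $\nu_i=u_i-u_{i-1}$ and $\kappa=1/(2n+2)$. For $b\in[-1,1]^n$, there is a lottery that yields at least $x_i$ with probability $\frac{n+1-i}{n+1}+\kappa b_i$, for $i=1,\dots,n$. Its expected utility is a term independent of $b$ plus $\kappa\,b\cdot\nu$. We call $b\cdot\nu$ its *score*. Constant terms are available because $\sum\nu_i=1$.

Take a 3-CNF formula with $N$ variables and $C$ clauses. Put
$$P=(32NC)^{\lceil1/c\rceil},\qquad n=2NP,\qquad\gamma=1/(8NC).$$
Each variable receives a block of $2P$ consecutive increments, labelled alternately by its two literals. Let $\mu_i$ be the sum of the increments in block $i$. For a literal $y$, let $a_y$ be the sum of the increments labelled $\neg y$. The root offers:

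- a safe lottery with score $0$;
- for each $i\le N$, a lottery with score $2\gamma(1-2N\mu_i)$;
- a chance node selecting a uniform clause, after which the DM picks a literal $y$ of that clause and receives score $\gamma-a_y$.

This tree has polynomial size.

*Suppose the formula is unsatisfiable.* If some $\mu_i<1/(4N)$, lottery $i$ scores more than $\gamma$ and beats the chance node. Otherwise, make true for each variable a literal carrying at least half of its block. Some clause is false, and each of its literals has $a_y\ge1/(8N)$. The chance node then scores at most $0$.

In both cases, the best of the first $N+1$ lotteries is optimal. It is determined by the $N-1\le n^c$ utilities at the block boundaries. So the procedure asks at most $n^{1-c}\le\gamma n/4$ queries.

*Suppose the formula is satisfiable.* Assume that the procedure asks at most $\gamma n/4$ queries on the utility $u^0_i=i/n$. Let $\pi$ be the probability that its output avoids the safe lottery. At $u^0$, every other policy scores at most $-2\gamma$, so the regret is at least $2\kappa\gamma\pi$.

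For each pair $(\nu_{2i-1},\nu_{2i})$ such that $u_{2i-1}$ was not queried, move all its weight to the increment whose literal is true in a fixed satisfying assignment. No answer changes. The best score is now at least $\gamma-\gamma/4$, and no score exceeds $\gamma$. The regret is thus at least $\kappa\gamma(3/4-\pi)$.

One of these two regrets is at least $\kappa\gamma/2>n^{-3}$, a contradiction. Counting the queries asked on $u^0$ therefore decides satisfiability. □

A deterministic version of Theorem 1, run with $\delta=n^{-4}$, would have both properties for small $c$. The proof also covers randomized procedures that always certify their output by max regret. If such a procedure met the query bound with probability $1/2$, then 3-SAT would belong to coRP.

## 5 Conclusion

For an expected utility maximizer with an arbitrary nondecreasing utility and correct answers, we have shown that polynomial time costs at most a polynomial in queries and a logarithmic factor in regret. This holds on every decision tree, against the strategy with the best worst case for that tree. It requires a probabilistic guarantee: deterministic procedures, including interactive backward induction, cannot achieve it unless P = NP.

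The result is not yet a practical method, and we report no numerical tests. Our unoptimized accounting gives a degree of about 300 in $k^*$, so the bound is informative only when $k^*$ is very small compared with $n$ and $1/\delta$. The best exponent, the necessity of the factor $\log(1/\delta)$, and the case of noisy answers remain open.
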